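# Hardness of Training Wide Neural Network Classifiers in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Abstract— **Faragó and Lugosi asked whether a network with one hidden layer can be trained much faster, in fixed dimension, if its empirical error need only be nearly minimal. We prove that no nontrivial accuracy can be guaranteed in polynomial time unless P = NP, even if the trained network may be far wider than the best one. For every $\epsilon>0$, given $n$ labeled points in $\mathcal R^5$ on which a network with $n^\epsilon$ nodes has error at most $\epsilon$, it is NP-hard to find a network with $n^{1-\epsilon}$ nodes and error below $1/2-\epsilon$. This holds for step, ramp and ReLU nodes with unrestricted weights. For coordinates of only $O(\log n)$ bits it holds in $\mathcal R^3$ with $n^{1/2+\epsilon}$ in place of $n^\epsilon$. For ramp and ReLU nodes it holds with $n^\epsilon$ and such short coordinates in a fixed dimension depending on $\epsilon$. Hence, unless NP = RP, the exponent in the running time of learning with one hidden layer of any width grows without bound with the dimension.**

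Index Terms—**Pattern recognition, neural networks, training algorithms, overparameterization, hardness of approximation**

## I. Introduction

Let the random pair $(X,Y)$ take values in $\mathcal R^d\times\{-1,1\}$. A classifier $g$ has *error probability* $L(g)=\Pr\{g(X)\ne Y\}$. Its *empirical error* $\hat L(g)$ is the fraction of a training sequence of $n$ labeled points that it misclassifies. Put $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ otherwise. A *network with one hidden layer of $k$ nodes* is the classifier $\sigma(f(x))$, where

$$f(x)=\sum_{i=1}^k c_i\psi(\ell_i(x))+c_0 \tag{1}$$

and the $\ell_i$ are affine. The activation $\psi$ will be the *step* $\sigma$, the *ramp* $\max(-1,\min(1,t))$, or the *ReLU* $\max(0,t)$.

Faragó and Lugosi [13] studied the step network that minimizes $\hat L$. They showed that its expected error probability is always within $O(\sqrt{kd\log(n)/n})$ of that of the best $k$-node network, and that it is strongly universally consistent for suitably growing $k$. For fixed $d$ their algorithm takes time $n^{O(k)}$. They asked whether tolerating a relative error such as $O(1/\sqrt k)$ permits a much faster algorithm and, more generally, how accuracy trades against time. Consistency alone can be had efficiently, as they conjectured, by minimizing convex losses [3], [19]. What remains is the cost of competing with the best $k$-node network.

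Most hardness results, from Blum and Rivest [7] on, need a growing dimension. Bartlett and Ben-David [4] excluded small relative errors. The gap between errors $\epsilon$ and $1/2-\epsilon$ is known to be NP-hard when the learner outputs a halfspace [16], a function of constantly many halfspaces [22], or a polynomial threshold of constant degree [6]. Alekhnovich *et al.* [1] treated unions of polynomially many halfspaces. To our knowledge, hardness for general networks of polynomial width has rested on cryptographic or average-case assumptions, as in [9], [23]. In fixed dimension, Froese and Hertrich [14] proved that fitting real values exactly with $k$ nodes is NP-hard in the plane. This excludes multiplicative approximation for their problem, and they left additive approximation open.

We let the algorithm output any *piecewise linear network with $K$ terms*,

$$f(x)=\sum_{i=1}^K h_i(x)\,I_{\{\ell_i(x)\ge0\}}, \tag{2}$$

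where the $h_i$ and $\ell_i$ are arbitrary affine functions. Every network (1) has this form with $K\le2k+1$. For a given $\epsilon>0$, we call training *$(e_0,e_1)$-hard* if it is NP-hard, given $k$ and $n$ labeled integer points, to distinguish between two cases:

- some network (1) with $k$ nodes has $\hat L\le e_0$;
- every network (2) with at most $n^{1-\epsilon}$ terms has $\hat L\ge e_1$.

An algorithm that finds a network (2) of this size with $\hat L<e_1$ in the first case would distinguish them. We prove $(\epsilon,1/2-\epsilon)$-hardness in three settings.

| | fixed dimension | bound on $k$ | bits per coordinate | activation in (1) |
|---|---|---|---|---|
| Theorem 1 | $d\ge3$ | $n^{1/2+\epsilon}$ | $O(\log n)$ | step, ramp, ReLU |
| Theorem 2 | $d\ge5$ | $n^\epsilon$ | $n^{O(1)}$ | step, ramp, ReLU |
| Theorem 3 | $d\ge d(\epsilon)$ | $n^\epsilon$ | $O(\log n)$ | ramp, ReLU |

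Neither the error $1/2$ nor the exponent $1$ of the width can be increased. A constant classifier has error at most $1/2$, and $n$ step nodes along one generic direction attain the least empirical error of any classifier. Under the Unique Games Conjecture (UGC), the dimensions 3 and 5 drop to 2 and 3. A proof of that conjecture has been announced [26], but we keep it as a hypothesis, and the table does not depend on it.

Section II constructs hard systems of inequalities. In Section III we place many copies of such a system in space, so that one small network serves them all while any hyperplane cuts only a few of them in a useful way. This gives Theorems 1 and 2 and the trade-off between accuracy and time. Theorem 3 needs a stronger kind of hard system and is proved in Section IV.

## II. Systems of Inequalities

Write $[N]=\{1,\dots,N\}$. A *system of order $r$* is a list of $m$ examples $(a,y)\in[N]^r\times\{-1,1\}$, with repetitions allowed. Discarding unused values, we assume $N\le m$. We often specify a system by a random experiment whose probabilities have a common denominator of polynomial size.

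A rule $F$ *errs* on $(a,y)$ if $\sigma(F(a))\ne y$. It is *additive* if $F(a)=\sum_j f_j(a_j)$ with arbitrary real $f_j$. Let $\mathrm{err}(\mathcal S)$ be the least fraction of errors of an additive rule on the system $\mathcal S$.

A *label cover* instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:[R]\to[L]$ on each edge. Labels $\lambda(u)\in[L]$ and $\lambda(v)\in[R]$ satisfy $e=(u,v)$ if $\pi_e(\lambda(v))=\lambda(u)$. We use the following theorem of Khot [21].

*For every $\delta>0$ there are $L,R$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\delta$. This holds for smooth instances: for each $v\in V$ and $j\ne j'$, at most a fraction $\delta$ of the edges at $v$ have $\pi_e(j)=\pi_e(j')$.*

The first lemma combines a test of Håstad's type [17], in an integer version close to that of [25], with the bucketing method of [2], [15].

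*Lemma 1:* For every $\epsilon>0$ it is NP-hard to distinguish systems of order 3 with $\mathrm{err}\le\epsilon$ from those with $\mathrm{err}\ge1/2-\epsilon$.

*Proof:* We use constants $H,t,D,\tau,Q,\delta$, chosen in this order. Here $H,t,D,Q$ are large integers, $t$ divides $Q$, and $\eta=1/H$. Draw independently and uniformly an edge $e=(u,v)$, a label $y$, a vector $s\in\{0,\dots,Q-1\}^L$, and a vector $z\in\mathbb Z_{HQ}^R$. Independently for each $j$, put

$$z'_j=z_j+s_{\pi_e(j)}+y \pmod{HQ} \tag{3}$$

with probability $1-\eta$, and draw $z'_j$ uniformly otherwise. The example is $a=((u,s),(v,z),(v,z'))$, with label $y$.

Suppose that $\lambda$ satisfies all edges. Take $F=-s_{\lambda(u)}-z_{\lambda(v)}+z'_{\lambda(v)}$, with residues in $\{0,\dots,HQ-1\}$. Then $F=y$ unless this coordinate was redrawn or wrapped around. Hence $\mathrm{err}\le2\eta$.

Now suppose that every labeling satisfies at most a fraction $\delta$, and let $F=f_1+f_2+f_3$. Sort the domain of each of the functions $f_1(u,\cdot)$, $f_2(v,\cdot)$, $f_3(v,\cdot)$ by value, and cut it into $t$ consecutive *parts* of equal size. For a fixed edge this gives $t^3$ *cells* $A\times B\times B'$.

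Let $P_y$ be the law of $(s,z,z')$ given $e$ and $y$. Let $P_*$ be the law obtained by replacing $s_{\pi_e(j)}+y$ in (3) by fresh independent variables $s'_j$, uniform on $\{0,\dots,Q-1\}$. It does not involve $y$. We show that $\sigma(F)$ is constant on most cells under $P_*$, and then that $P_y$ and $P_*$ nearly agree on cells.

Call a cell *mixed* if $\sigma(F)$ is not constant on it. By the ordering, each diagonal of cells with indices $(i+h,j+h,l+h)$, $h\in\mathbb Z$, contains at most one mixed cell. So there are at most $3t^2$ of them.

Let $\mathcal T$ be the Markov operator from $z_j$ to $z'_j$ under $P_*$, and take norms with respect to the uniform distribution. If $w$ has mean zero, then

$$\|\mathcal Tw\|_2\le(1-\eta)\|w\|_2,\qquad \|\mathcal Tw\|_\infty\le H\|w\|_2 .$$

By Hölder's inequality there is a $\nu>2$, depending only on $H$, with $(\nu-1)\|\mathcal Tw\|_\nu^2\le\|w\|_2^2$. The inequality $\|c+W\|_\nu^2\le c^2+(\nu-1)\|W\|_\nu^2$, valid for $EW=0$ [28], now shows that $\mathcal T$ is a contraction from $L_2$ to $L_\nu$. This property passes to tensor powers [24]. Therefore

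$$P_*\{z\in B,\ z'\in B'\}\le t^{-(1-1/\nu)}t^{-1/2}=t^{-1-\gamma},\qquad\gamma=\tfrac12-\tfrac1\nu>0 .$$

Under $P_*$ the vector $s$ is independent of $(z,z')$. Thus the mixed cells have total $P_*$-probability at most $3t^{-\gamma}$.

Next let $\chi_\beta$ be the characters of $\mathbb Z_{HQ}^R$, and let $|\beta|$ be the size of the support of $\beta$. Fourier expansion gives

$$(P_y-P_*)(A\times B\times B')=\sum_\beta \hat I_B(-\beta)\hat I_{B'}(\beta)(1-\eta)^{|\beta|}\Delta_\beta, \tag{4}$$

where

$$\Delta_\beta=E[I_A(s)\chi_\beta(s\circ\pi_e+y)]-t^{-1}E\chi_\beta(s'),\qquad|\Delta_\beta|\le1 .$$

In the Efron–Stein decomposition of $I_A$ [24], let $\mathrm{Inf}_i(A)$ be the total squared norm of the components that involve $i$ and at most $D$ coordinates in all. Let $\Lambda_u$ be the set of $i$ with $\mathrm{Inf}_i(A)>\tau^2/D$ for some part $A$. Since $\sum_{A,i}\mathrm{Inf}_i(A)\le D$, we have $|\Lambda_u|\le D^2/\tau^2$.

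Call $\beta$ *ordinary* if $|\beta|\le D$ and $\pi_e$ maps its support injectively onto a set $S$ disjoint from $\Lambda_u$. In that case $\|E[I_A\mid s_S]-t^{-1}\|_2\le\tau$. Moreover $E\chi_\beta(s\circ\pi_e+y)=E\chi_\beta(s'+y)$, which is within $2D/Q$ of $E\chi_\beta(s')$. Hence $|\Delta_\beta|\le\tau+2D/Q$.

The numbers $\mu_v(\beta)=\sum_{B'}|\hat I_{B'}(\beta)|^2$ form a probability distribution that depends only on $v$. Let $W_e$ be its mass on the nonordinary $\beta$ with $|\beta|\le D$. By smoothness, failures of injectivity contribute at most $D^2\delta$ to $EW_e$. To bound the rest, label $u$ by a random element of $\Lambda_u$, and label $v$ by a random element of the support of $\beta\sim\mu_v$. This labeling satisfies at most a fraction $\delta$, so supports whose image meets $\Lambda_u$ contribute at most $D^3\delta/\tau^2$.

By (4) and the Cauchy–Schwarz inequality, $P_y$ and $P_*$ differ on every cell by at most

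$$\zeta_e=(1-\eta)^D+\tau+2D/Q+\sqrt{W_e}.$$

It follows that

$$P_1\{F\ge0\}-P_{-1}\{F\ge0\}\le3t^{-\gamma}+2t^3\zeta_e .$$

The average of the left side over $e$ is one minus twice the error of $F$. Since $EW_e\le2D^3\delta/\tau^2$, the constants can be chosen in the stated order so that $2\eta\le\epsilon$ and the average of the right side is at most $2\epsilon$. □

For order 2 we use known results. The *value* of a loopless directed multigraph is the largest fraction of arcs that point forward in some ordering of the vertices. It is NP-hard to distinguish value at least $15/18-\epsilon$ from value at most $14/18+\epsilon$ [2]. Under UGC the same holds for $1-\epsilon$ and $1/2+\epsilon$ [15].

*Lemma 2:* For systems of order 2 it is NP-hard to distinguish $\mathrm{err}\le1/12+\epsilon$ from $\mathrm{err}\ge1/9-\epsilon$. Under UGC the same holds for $\epsilon$ and $1/2-\epsilon$.

*Proof:* For the first claim, let each arc $e=(u\to v)$ give the examples $((v,e),1)$ and $((u,e),-1)$. A choice of $f_2(e)$ can always make one of them correct, and it can make both correct exactly when $f_1(u)<f_1(v)$. Thus $\mathrm{err}=(1-\text{value})/2$.

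For the second claim use $((v,u),1)$ and $((u,v),-1)$, and write the rule as $f(a_1)-g(a_2)$. Taking $f=g$ shows that $\mathrm{err}\le1-\text{value}$.

Suppose the value is at most $1/2+\epsilon$. After a perturbation that changes no prediction, all values of $f$ and $g$ are distinct. Let $A(f,g)$ be the average of $\sigma(f(v)-g(u))$ over the arcs. The error of the rule is $1/2-(A(f,g)+A(g,f))/4$. Since orderings can be reversed, $|A(h,h)|\le2\epsilon$ for every injective $h$. Choosing $h(v)$ from $\{f(v),g(v)\}$ by independent fair coins gives

$$A(f,g)+A(g,f)=4EA(h,h)-A(f,f)-A(g,g)\le12\epsilon .$$

Hence $\mathrm{err}\ge1/2-3\epsilon$. □

The factors $h_i$ in (2) require a larger class of rules. Call $F$ *semi-additive* if $F(a)=\sum_j h_{j,a_j}(a)$, where every $h_{j,i}$ is an affine function on $\mathcal R^r$. The next lemma makes this extra freedom useless.

*Lemma 3:* For every $r$ and $\epsilon>0$ there is a constant $C$ with the following property. Form $\mathcal S'$ from $\mathcal S$ by replacing each $(a,y)$ by all examples $(Nc+a,y)$ with $c\in\{0,\dots,C-1\}^r$. Then $\mathrm{err}(\mathcal S')\le\mathrm{err}(\mathcal S)$, and every semi-additive rule has error at least $\mathrm{err}(\mathcal S)-\epsilon$ on $\mathcal S'$.

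*Proof:* The first claim is clear. For the second, write the rule as $F=\sum_j h_{j,c_j,a_j}(u_1,\dots,u_r)$, with *positions* $u_j=Nc_j+a_j$. We may assume that the $j$th function does not involve $u_j$, because that term can be absorbed into its constant. We move the positions to $u_j=Nc_j$, one index $j$ at a time.

Fix $j$ and the value of $a_j$. Let $\theta(c_j)\in\mathcal R^{r+2}$ consist of the $r$ coefficients of $h_{j,c_j,a_j}$, the position $u_j$, and the number 1. Then $F=\theta(c_j)^T\phi$, where $\phi$ depends only on the other entries of the example. The conditional law of $\phi$ does not depend on $c_j$.

Define the distance of two vectors $\theta,\theta'$ as the probability that $\sigma(\theta^T\phi)\ne\sigma(\theta'^T\phi)$. By Dudley's packing bound [11], a family with pairwise distances above $\eta$ has at most $M=M(r,\eta)$ members, whatever the law of $\phi$. Hence, for all but at most $M$ values of $c_j$, some $c'<c_j$ has $\theta(c')$ within distance $\eta$ of $\theta(c_j)$.

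Since $Nc'+a_j\le Nc_j<Nc_j+a_j$, a convex combination of these two vectors has position exactly $Nc_j$. Replace $\theta(c_j)$ by it, simultaneously for all such $c_j$. A prediction changes only where the two vectors disagreed. For the exceptional values, simply reset the position. In all, at most a fraction $\eta+M/C$ of the predictions change.

After $r$ such steps no position depends on $a$. For each fixed $c$ the rule is then additive in $a$, so its error is at least $\mathrm{err}(\mathcal S)$. Choose $\eta$ and $C$ with $r(\eta+M/C)\le\epsilon$. □

## III. Training in Low Dimensions

A *copy* of a system is its image under an affine map into $\mathcal R^d$, with the labels retained. Fix an integer $q$. A halfspace *spoils* a copy if its indicator, evaluated on the examples, is not a function of at most $q$ entries of $a$. A network (2) spoils a copy if one of its halfspaces $\{\ell_i\ge0\}$ does.

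In this section $q=1$. Grouping the terms of (2) by the entry on which their indicator depends, we see that *on an unspoiled copy the network is a semi-additive rule*.

*Lemma 4:* Fix $d$, $q$ and $\epsilon$. Suppose we are given $m^{O(1)}$ copies of a system of $m$ examples, and that every halfspace spoils at most a fraction $\beta$ of them. Let $T=\lfloor1/\beta\rfloor$ and $n=mT$, and assume $m^{2/\epsilon}\le n\le m^{O(1)}$. Then we can select $T$ copies in polynomial time, with repetitions allowed, so that every network (2) with at most $n^{1-\epsilon}$ terms spoils only a fraction $O(\log(m)/m)$ of them.

*Proof:* Halfspaces split the union of the copies in $Z=m^{O(1)}$ ways, and these can be listed in polynomial time, as in [13]. Select copies one at a time. Let $\Phi$ be the sum, over all splittings, of $2^b$, where $b$ is the number of selected copies that the splitting spoils.

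A random next copy multiplies $\Phi$ by at most $1+\beta$ in expectation, so the best next copy does at least as well. In the end $\Phi\le Z(1+\beta)^T<3Z$. Thus each halfspace spoils $O(\log m)$ selected copies, and the network spoils a fraction $O(n^{1-\epsilon}\log(m)/T)=O(m\log(m)/n^\epsilon)$. □

The selected copies together form the training sequence. It remains to find families with small $\beta$ on which one small network realizes any prescribed additive rule.

Two observations simplify this. Hardness passes to higher dimensions by appending zero coordinates. Also, on a finite set a step node equals one steep ramp node, or a constant plus two ReLU nodes, so in this section it suffices to build step networks.

*Theorem 1:* Let $\epsilon>0$. With $k\le n^{1/2+\epsilon}$ step, ramp or ReLU nodes, and coordinates of $O(\log n)$ bits, training is

a) $(\epsilon,1/2-\epsilon)$-hard in every fixed dimension $d\ge3$;

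b) $(1/12+\epsilon,1/9-\epsilon)$-hard for $d=2$;

c) $(\epsilon,1/2-\epsilon)$-hard for $d=2$ under UGC.

*Proof:* Start from Lemma 1 or 2 and apply Lemma 3, using $\epsilon/3$ in each. Let $r\in\{2,3\}$, $m$ and $N$ refer to the resulting system. Put $C=m^{\lceil1/\epsilon\rceil}$ and $G=C^2$.

Choose sets $P_1,\dots,P_r$ of $C$ positive integers such that, for $i\ne j$, no three points of $P_i\times P_j$ with distinct first coordinates and distinct second coordinates are collinear. This can be done greedily, because each new number has to avoid only $O(C^5)$ values. So all numbers are at most some $M=O(C^5)$.

Put $S=17rMG^2N^2$. For every $p\in P_1\times\dots\times P_r$ and $g\in\{0,\dots,G-1\}^r$, take the copy

$$x=Sp+Ga+g\in\mathcal R^r .$$

For any $f_j$, the number $f_j(a_j)$ is one and the same step function of $x_j$ on all copies, with at most $CN$ steps. Hence $rCN$ nodes realize any additive rule on all copies at once.

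Consider a nonconstant affine function $\ell(x)=\alpha^Tx+b$, scaled so that $\max_j|\alpha_j|=1$. Call $\alpha_j$ *large* if $|\alpha_j|\ge1/(2GN)$. All entries of $Ga+g$ lie in $[0,2GN]$.

Suppose first that only $\alpha_j$ is large. Then $\ell(x)$ is within $r$ of $\ell(Sp)+\alpha_j(Ga_j+g_j)$. The copy is unspoiled unless the latter number lies in $[-r,r]$ for some $a_j$. For each $p$, this happens for at most $2r+1\le7$ values of $g_j$.

Suppose next that $\alpha_i$ and $\alpha_j$ are large. A copy can be spoiled only if $|\ell(Sp)|\le\Delta=2rGN$. Fix the remaining entry of $p$, if there is one. We claim that at most two pairs $(p_i,p_j)$ satisfy this inequality. Two such pairs cannot share a coordinate, since $S/(2GN)>2\Delta$. Three such pairs would therefore be noncollinear. Their differences would give two linearly independent integer vectors, with entries at most $M$ in absolute value, whose scalar products with $(\alpha_i,\alpha_j)$ are at most $2\Delta/S$ in absolute value. Cramer's rule would give $|\alpha_i|\le4\Delta M/S<1/(2GN)$, a contradiction.

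Thus Lemma 4 applies with $\beta=7/C^2$. If the system has a good additive rule, a network with $O(CN)\le n^{1/2+\epsilon}$ nodes has the same error. Otherwise, every network with $n^{1-\epsilon}$ terms obeys the lower bound of Lemma 3 on all but a fraction $o(1)$ of the copies. All coordinates are at most $n^{O(1)}$. □

In particular, widening the network from $k$ to $k^{2-\epsilon}$ nodes does not help. To pass beyond $k^2$, we use maps that preserve the hyperplanes of the good network, so that further copies cost it no nodes. Spreading mass over many scales to hide it from halfspaces is an idea also found in examples of instability of the Radon transform [29].

*Theorem 2:* Let $\epsilon>0$. With $k\le n^\epsilon$ step, ramp or ReLU nodes, training is

a) $(\epsilon,1/2-\epsilon)$-hard in every fixed dimension $d\ge5$;

b) $(1/12+\epsilon,1/9-\epsilon)$-hard for $d\ge3$;

c) $(\epsilon,1/2-\epsilon)$-hard for $d\ge3$ under UGC.

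*Proof:* Take the same system as before. Put

$$G=m^{\lceil2/\epsilon\rceil},\qquad M=G(N+1),\qquad\Gamma=r(2M+1).$$

For $s=0,\dots,G-1$, let $u_j=Ga_j+s$ and $\lambda=(2\Gamma^2)^s$, and take the copy

$$x=(u_1,\ \lambda u_2,\ \lambda,\ \dots,\ \lambda^{r-1}u_r,\ \lambda^{r-1})\in\mathcal R^{2r-1}.$$

Its coordinates have polynomially many bits. The condition $a_1\ge i$ reads $x_1\ge Gi$. For $j\ge2$, the condition $a_j\ge i$ reads $x_{2j-2}\ge Gi\,x_{2j-1}$. These halfspaces do not depend on $s$, so $rN$ nodes realize any additive rule on all copies.

Every affine function of $x$ can be written as

$$\ell(x)=\sum_{j=1}^r\lambda^{j-1}\ell_j(u_j), \tag{5}$$

where the $\ell_j$ are affine functions of one variable that do not depend on $s$. Let $M_j$ be the maximum of $|\ell_j|$ on $[0,M]$. We may assume that some $M_j$ is positive.

At most one integer lies at distance less than $1/2$ from the root of a nonconstant $\ell_j$. All other integers $u\in[0,M]$ satisfy

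$$|\ell_j(u)|\ge M_j/(2M+1). \tag{6}$$

Since $u_j\equiv s\pmod G$, inequality (6) holds throughout all copies but one. Further, for each pair $i<j$ with $M_i,M_j>0$, the ratio $\lambda^{j-i}M_j/M_i$ lies in $[1/\Gamma,\Gamma]$ for at most one $s$.

Discard these at most $r+\binom r2\le6$ copies. In every other copy, one of the numbers $\lambda^{j-1}M_j$ exceeds each of the others by a factor greater than $\Gamma$. By (6), the corresponding term of (5) outweighs the sum of the others at every example. The sign of $\ell$ then depends only on $a_j$.

Lemma 4 therefore applies with $\beta=6/G$. The proof ends as before, now with $O(N)\le n^\epsilon$ nodes. □

*Remark:* The restriction to one hidden layer is essential, as a covering argument in the style of [8] shows. The hyperplanes of a $k$-node step network with $\hat L\le\epsilon$ yield $M=O(k^d)$ simplices that partition the data, with the network constant on the data in each. Among all simplices containing at least $\sqrt\epsilon\,n/M$ uncovered points, repeatedly choose one with the smallest minority fraction among those points. While $2\sqrt\epsilon\,n$ points remain, one of the $M$ simplices qualifies and has minority fraction at most $\sqrt\epsilon$. In polynomial time this gives a decision list of $O(k^d/\sqrt\epsilon)$ simplices with error at most $3\sqrt\epsilon$, and such a list is a step network with two hidden layers. A second layer thus achieves what no width polynomial in $k$ can.

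We can now describe the trade-off asked for in [13]. The *exponential time hypothesis* [18], in its randomized form, states that satisfiability of 3-CNF formulas of size $s$ cannot be decided with bounded error in time $2^{o(s)}$. Let $\hat L_k$ be the least empirical error of a $k$-node step network.

*Corollary 1:* Fix $d\ge3$. A randomized algorithm finds, with probability at least $2/3$, a $k$-node step network with $\hat L\le\hat L_k+\delta$ in time $(k/\delta)^{O(k)}$ times a polynomial in the input length. Conversely, under the exponential time hypothesis there is a $\gamma>0$ such that, for all constants $A,\epsilon>0$, no algorithm finds a network (2) with $k^A$ terms and $\hat L\le\hat L_k+\gamma$ in time $2^{k^{1-\epsilon}}$ times such a polynomial.

*Proof:* By Lemma 2 of [13], applied to the empirical distribution, it suffices to minimize the error on a random subsample of size $(k/\delta)^{O(1)}$. Exhaustive search as in [13] does this in the stated time.

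Dinur's theorem [10] turns a formula of size $s$ into a constraint system of size $s\log^{O(1)}s$ with a constant gap. The linear-size reductions to bounded-degree vertex cover [27], and from there to feedback arc set [20], give a directed graph of comparable size with a constant gap in its value. Apply the first construction of Lemma 2, then Lemma 3, and then the construction of Theorem 2, with small enough parameters. This gives $k=s\log^{O(1)}s$ and a constant gap in empirical error, valid against $k^A$ terms. The algorithm would therefore decide satisfiability in time $2^{o(s)}$. □

Under this hypothesis there is essentially no trade-off. For every additive tolerance between $k^{-A}$ and $\gamma$, including $1/\sqrt k$, the dependence of the time on $k$ is $2^{k^{1+o(1)}}$.

## IV. The Curse of Dimensionality

With short coordinates, a network of width $k^A$ can afford nodes that depend on several entries of $a$ at once. We therefore need systems that remain hard for every fixed $q$.

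The examples will now be triples $(a,\xi,y)$ with $a\in[N]^D$ and $\xi\in\mathbb Z^D$. A function of $a$ is *$q$-local* if it is a sum of functions that each depend on at most $q$ entries.

Tests built from noisy coordinates and close pairs of oppositely labeled points appear in [6], [22]. The new difficulty is that a $q$-local rule can see both ends of an edge of the label cover instance and adapt its labels to that edge. We show that it cannot do so for many edges at once.

*Lemma 5:* For every $q$ and $\epsilon>0$ there are constants $D$ and $M_0$ such that, for systems with all $|\xi_t|\le M_0$, it is NP-hard to distinguish between two cases:

- some rule $\sum_t w_t(a_t)\xi_t$ has error at most $\epsilon$;
- every rule $F_0(a)+w(a)^T\xi$, with $F_0$ arbitrary and $w$ a $q$-local vector function, has error at least $1/2-\epsilon$.

*Proof:* Choose $\eta\le\min(\epsilon,1)/4$ with $1/\eta$ an integer, and then an integer $s$ with $(1-\eta)^s\le\eta$. Put

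$$J=sq/\eta,\qquad\kappa=2^{-J}\eta^{2^J},\qquad S=s4^J/\kappa,\qquad\delta=\eta/S^2 .$$

Take a label cover instance for this $\delta$, and put

$$\Lambda=\max(L,R)^J,\qquad\theta=\frac1{3L\Lambda},\qquad\theta'=2^{-q-3}\theta,\qquad M=\left\lceil\frac{2/\theta'+1}{\eta}\right\rceil .$$

Draw a $J\times J$ array of independent uniform edges $e_{ij}=(u_{ij},v_{ij})$. Row $i$ has the *question* $(u_{i1},\dots,u_{iJ})$ and the possible *answers* $\lambda\in[L]^J$. Column $j$ has the question $(v_{1j},\dots,v_{Jj})$ and the possible answers $\mu\in[R]^J$. A *line* is a row or a column. There is one coordinate $t\in[D]$ for each line and each of its answers, and $a_t$ is the question of that line.

Next draw a row $i$ and a column $j$ uniformly, and form a set $\mathcal Z$ of vectors of two kinds.

- For every $l\in[L]$ it contains a *consistency vector*. This equals $1$ on the answers $\lambda$ of row $i$ with $\lambda_j=l$, equals $-1$ on the answers $\mu$ of column $j$ with $\pi_{e_{ij}}(\mu_i)=l$, and is zero elsewhere.
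- It contains the unit vector of each answer of these two lines, independently with probability $\eta$.

Let $b$ be the indicator vector of all answers of row $i$. With independent uniform $g_z\in[M]$ and $y\in\{-1,1\}$, put

$$\xi=\xi^0+yb,\qquad\xi^0=\sum_{z\in\mathcal Z}g_zz .$$

We may take $M_0=2M+1$.

If a labeling satisfies all edges, let $w_t(a_t)$ be 1 when $t$ is the answer that the labeling gives to the question $a_t$, and 0 otherwise. Then $w^Tb=1$, and $w$ is orthogonal to $\mathcal Z$ with probability at least $1-2\eta$. This gives the first case.

Now let every labeling satisfy at most a fraction $\delta$, and fix $F_0$ and $w$. It is enough to show that, with probability at least $1-7\eta$, the rule errs for one of the two values of $y$.

Given $a$, the *mass* of a line is the sum of the entries of $w(a)$ belonging to it. For a line of mass $B>0$, an answer is *major* if its entry is at least $\theta B$, and *visible* if its entry has absolute value at least $4\theta'B$. A line is *sparse* if it has positive mass and at most $s$ visible answers. Let $\mathcal E$ be the event that row $i$ and column $j$ are sparse and have major answers $\lambda,\mu$ with $\lambda_j=\pi_{e_{ij}}(\mu_i)$. We first prove

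$$\Pr\{\text{the rule is correct for both values of }y\}\le\Pr\{\mathcal E\}+2\eta. \tag{7}$$

Fix the array, $i$ and $j$, and let $B=w^Tb$. Correctness for both labels requires $B>0$ and $|F_0+w^T\xi^0|\le B$. If some $z\in\mathcal Z$ has $|w^Tz|>\theta'B$, this holds for at most $2/\theta'+1$ values of $g_z$, hence with probability at most $\eta$.

We may thus assume $B>0$ and $|w^Tz|\le\theta'B$ for all consistency vectors. Summing them shows that the mass of column $j$ lies in $[B/2,3B/2]$. For some $l$, the entries of row $i$ with $\lambda_j=l$ sum to at least $B/L$. The entries of column $j$ with $\pi_{e_{ij}}(\mu_i)=l$ then sum to at least $B/(2L)$. So both groups contain a major answer.

If $\mathcal E$ fails nevertheless, one of the two lines has more than $s$ visible answers. Each has an entry exceeding $\theta'B$ in absolute value, and one of their unit vectors is in $\mathcal Z$ except with probability at most $\eta$. This proves (7).

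To bound $\Pr\{\mathcal E\}$, fix a row $i$, its question, and all edges in the other rows. The variables $x_j=e_{ij}$, $j\in[J]$, are then independent, and each $a_t$ depends on at most one of them. Let $x'$ be an independent copy of $x$. For $T\subseteq[J]$, let $x^T$ agree with $x'$ on $T$ and with $x$ elsewhere. Since $w$ is $q$-local,

$$\sum_{T\subseteq T_0}(-1)^{|T|}w(x^T)=0\qquad\text{whenever }|T_0|=q+1. \tag{8}$$

Write $B(x)$ for the mass of row $i$, and call $x$ sparse if that row is sparse. Call $x$ *typical* if, with probability at least $\kappa$ over $x'$, all the $x^T$ are sparse and satisfy $B(x^T)\le B(x)$.

Let $\mathcal G$ be the set of sparse $x$ that are not typical, and let $p$ be its probability. By $J$ applications of the Cauchy–Schwarz inequality, all the $x^T$ lie in $\mathcal G$ with probability at least $p^{2^J}$. Given this, $x$ has the largest mass among them with probability at least $2^{-J}$, by symmetry. By the definition of $\mathcal G$, the probability of both events is at most $\kappa$. Hence $2^{-J}p^{2^J}\le\kappa$, that is, $p\le\eta$.

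Define the list $\mathcal L_{ij}$ to contain an answer $\lambda$ of row $i$ if, for some $T\ni j$,

$$\Pr\nolimits_{x'}\{x^T\text{ is sparse and }\lambda\text{ is visible at }x^T\}\ge\kappa2^{-J}.$$

This list has at most $S$ members and *does not depend on $x_j$*.

Let $x$ be typical and let $\lambda$ be major at $x$. Take any $T_0$ of size $q+1$. On the event in the definition of typicality, (8) gives a nonempty $T\subseteq T_0$ for which the entry of $\lambda$ at $x^T$ has absolute value at least

$$2^{-q-1}\theta B(x)\ge4\theta'B(x^T).$$

One fixed $T$ does so with probability at least $\kappa2^{-J}$, and then $\lambda\in\mathcal L_{ij}$ for $j\in T$. Since $T_0$ was arbitrary, $\lambda$ is missing from at most $q$ of the lists $\mathcal L_{i1},\dots,\mathcal L_{iJ}$.

A sparse row has at most $s$ major answers. So the probability that row $i$ is sparse and has a major answer outside $\mathcal L_{ij}$ is at most $\eta+sq/J=2\eta$. The same argument gives lists $\mathcal L'_{ij}$ for the columns.

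Finally, fix $i$, $j$ and all edges except $e_{ij}$. Then $\mathcal L_{ij}$ depends only on $u_{ij}$, and $\mathcal L'_{ij}$ only on $v_{ij}$. Label each vertex by the relevant entry, $\lambda_j$ or $\mu_i$, of a random member of its list. This satisfies at most a fraction $\delta$ of the edges, so the two lists contain a consistent pair with probability at most $\delta S^2=\eta$. Altogether $\Pr\{\mathcal E\}\le5\eta$, and (7) completes the proof. □

*Theorem 3:* For every $\epsilon>0$ there is a dimension $d$ in which training is $(\epsilon,1/2-\epsilon)$-hard with $k\le n^\epsilon$ ramp or ReLU nodes and coordinates of $O(\log n)$ bits.

*Proof:* Let $h=\lceil3/\epsilon\rceil$ and $q=2h-1$. Take a system from Lemma 5 for $q$ and $\epsilon/2$, with $m\ge N$ examples. Put $d=D(q+1)$, and index the coordinates by pairs $(t,l)$ with $t\in[D]$ and $0\le l\le q$.

Let $P$ consist of the numbers $\sum_{i=1}^h c^i(hm^h+1)^i$ for $c\in[m]$. A sum of $h$ of them determines the first $h$ power sums of the corresponding values $c$, and hence determines those values up to order. Put

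$$G=N^qm^h,\qquad W=3(qG+M_0),\qquad S=26dW^2N^2 .$$

A copy is specified by $p\in P^d$ and by numbers $g_{t,l}\in[G]$ for $l\ge1$. Set $g_{t,0}=-\sum_{l\ge1}g_{t,l}$, and map $(a,\xi)$ to

$$x_{t,l}=Sp_{t,l}+Wa_t+g_{t,l}+\xi_tI_{\{l=0\}}. \tag{9}$$

The intervals of radius $W/3$ around the points $Sp+Wi$, for $p\in P$ and $i\in[N]$, are disjoint. Given $w_t$, let $\varphi_t$ be a continuous piecewise linear function that equals $w_t(i)(x-Sp-Wi)$ on each such interval. Apart from a constant, it is a combination of at most $2mN$ ramp or ReLU nodes. Because $\sum_l g_{t,l}=0$, on every copy

$$\sum_{t,l}\varphi_t(x_{t,l})=\sum_t w_t(a_t)\xi_t .$$

So $k=2dmN$ nodes realize the rule in the first case of Lemma 5.

Conversely, on an unspoiled copy each indicator in (2) depends on at most $q$ entries of $a$ and not on $\xi$, while each $h_i$ is affine in $(a,\xi)$. The network is then a rule of the kind in the second case of Lemma 5.

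It remains to bound $\beta$. Let $\ell(x)=\alpha^Tx+b$ with $\max|\alpha_{t,l}|=1$, and call a coefficient large if its absolute value is at least $\alpha_0=1/(2WN)$. Every entry of $x-Sp$ has absolute value at most $2WN$. Choose the copy uniformly at random.

Suppose first that at least $2h$ coefficients are large. The copy can be spoiled only if $|\ell(Sp)|\le2dWN$. This confines $\alpha^Tp$ to a fixed interval of radius $\rho=2dWN/S\le\alpha_0/(2\pi)$. Let $\phi$ be the characteristic function of a uniform element of $P$. By Esseen's concentration inequality [12], the probability is at most an absolute constant times

$$\rho\int_{-1/\rho}^{1/\rho}\prod_{t,l}|\phi(\alpha_{t,l}\,\omega)|\,d\omega .$$

Keep $2h$ factors with large coefficients and apply Hölder's inequality. In each of them the argument of $\phi$ runs over at least a full period. The expression is therefore at most a constant times the mean of $|\phi|^{2h}$ over a period. This mean is the probability that two independent sums of $h$ uniform elements of $P$ coincide, which is at most $h!\,m^{-h}$.

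Suppose next that at most $q$ coefficients are large. Let $\tilde\alpha$ be $\alpha$ with the other coefficients set to zero. Then $\ell(x)$ is within the constant $\rho'=d(1+M_0)$ of

$$\ell(Sp)+W\sum_{t,l}\tilde\alpha_{t,l}a_t+\sum_t\sum_{l\ge1}(\tilde\alpha_{t,l}-\tilde\alpha_{t,0})g_{t,l}. \tag{10}$$

For a fixed copy, (10) depends on at most $q$ entries of $a$ and not on $\xi$. The copy is thus unspoiled unless (10) lies in $[-\rho',\rho']$ for one of the at most $N^q$ values of these entries.

For some $t$, the $q+1$ numbers $\tilde\alpha_{t,l}$ include both a zero and a number of absolute value 1. So one of the independent variables $g_{t,l}$ has a coefficient of absolute value at least $1/2$ in (10). The probability of spoiling is therefore at most $N^q(4\rho'+1)/G=O(m^{-h})$.

Lemma 4 now applies with $\beta$ equal to a constant times $m^{-h}$. Then $n$ is of order $m^{h+1}$, so $k\le2dm^2\le n^\epsilon$ for large $m$. The coordinates (9) are at most $n^{O(1)}$. In the second case of Lemma 5, every network with $n^{1-\epsilon}$ terms has error at least $1/2-\epsilon/2-o(1)$. □

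The theorem has a statistical form in which the width is not restricted at all.

*Corollary 2:* Let $\epsilon>0$ and $A\ge1$. Unless NP = RP, there is a dimension $d$ in which no randomized algorithm does the following. It is given $k$ and independent samples from a distribution with $B$-bit integer coordinates, for which some $k$-node ReLU network has $L\le\epsilon$. It runs in time $O((kB)^A)$ and, with probability at least $1/2$, outputs a network (2) with $L<1/2-\epsilon$. The same holds for ramp nodes.

*Proof:* Apply Theorem 3 with $\epsilon'=\min(\epsilon,1/(4A))$. Run the algorithm for its allotted time on the uniform distribution over the training sequence. For large $n$ it cannot write more than $n^{1-\epsilon'}$ terms. Accept if the empirical error of its output is below $1/2-\epsilon$. This distinguishes the two cases with one-sided error. □

Without a limit on time, $O(k\log k)$ samples suffice for this task in every fixed dimension when $\epsilon<1/4$, by the bound on the Vapnik–Chervonenkis dimension in [5]. The exponent of the sample size is thus independent of the dimension, while the exponent of the running time cannot be.

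## V. Conclusion

For networks with one hidden layer in fixed dimension, neither a loss of accuracy nor a polynomial increase in width makes training tractable. Already in dimension five it is NP-hard to improve noticeably on guessing with $n^{1-\epsilon}$ nodes, although $n^\epsilon$ nodes classify almost all points. This answers the question of [13] on suboptimal training in the negative. Under the exponential time hypothesis and for $d\ge3$, exhaustive search on a subsample is essentially optimal.

Some cases remain open. The optimal gap in the plane relies on UGC. The proofs use piecewise linearity and do not cover smooth sigmoids. The dimension in Theorem 3 is very large, and for step nodes with short coordinates we reach only width $k^{2-\epsilon}$. We expect that the last two restrictions can be removed together.

*Conjecture:* Theorem 3 holds for step nodes as well, with $d=O(1/\epsilon)$.

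## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi, "The complexity of properly learning simple concept classes," *J. Comput. Syst. Sci.*, vol. 74, pp. 16–34, 2008.

[2] P. Austrin, R. Manokaran, and C. Wenner, "On the NP-hardness of approximating ordering-constraint satisfaction problems," *Theory of Computing*, vol. 11, pp. 257–283, 2015.

[3] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, pp. 64–94, 2008.

[4] P. L. Bartlett and S. Ben-David, "Hardness results for neural network approximation problems," *Theoret. Comput. Sci.*, vol. 284, pp. 53–66, 2002.

[5] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, 2019.

[6] A. Bhattacharyya, S. Ghoshal, and R. Saket, "Hardness of learning noisy halfspaces using polynomial thresholds," in *Proc. COLT*, 2018; arXiv:1707.01795.

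[7] A. Blum and R. L. Rivest, "Training a 3-node neural network is NP-complete," *Neural Net.*, vol. 5, pp. 117–127, 1992.

[8] N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri, and H. Tamaki, "Noise-tolerant distribution-free learning of general geometric concepts," *J. ACM*, vol. 45, pp. 863–890, 1998.

[9] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," in *Proc. NIPS*, 2013.

[10] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, art. 12, 2007.

[11] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, pp. 899–929, 1978.

[12] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 5, pp. 210–216, 1966.

[13] A. Faragó and G. Lugosi, "Strong universal consistency of neural network classifiers," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1146–1151, 1993.

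[14] V. Froese and C. Hertrich, "Training neural networks is NP-hard in fixed dimension," in *Proc. NeurIPS*, 2023; arXiv:2303.17045.

[15] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar, "Beating the random ordering is hard: Every ordering CSP is approximation resistant," *SIAM J. Comput.*, vol. 40, pp. 878–914, 2011.

[16] V. Guruswami and P. Raghavendra, "Hardness of learning halfspaces with noise," *SIAM J. Comput.*, vol. 39, pp. 742–765, 2009.

[17] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, pp. 798–859, 2001.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, pp. 512–530, 2001.

[19] Z. Ji, J. D. Li, and M. Telgarsky, "Early-stopped neural networks are consistent," in *Proc. NeurIPS*, 2021.

[20] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. New York: Plenum, 1972, pp. 85–103.

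[21] S. Khot, "Hardness results for coloring 3-colorable 3-uniform hypergraphs," in *Proc. FOCS*, 2002, pp. 23–32.

[22] S. Khot and R. Saket, "On the hardness of learning intersections of two halfspaces," *J. Comput. Syst. Sci.*, vol. 77, pp. 129–141, 2011.

[23] A. R. Klivans and A. A. Sherstov, "Cryptographic hardness for learning intersections of halfspaces," *J. Comput. Syst. Sci.*, vol. 75, pp. 2–12, 2009.

[24] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge, U.K.: Cambridge Univ. Press, 2014.

[25] R. O'Donnell, Y. Wu, and Y. Zhou, "Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups," in *Proc. IEEE Conf. Computational Complexity*, 2011.

[26] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sept. 2026.

[27] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, pp. 425–440, 1991.

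[28] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, pp. 146–163, 2009.

[29] A. Yu. Zaitsev, "Instability of the inversion of the Radon transform," *Zap. Nauchn. Sem. POMI*, vol. 216, 1994.
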